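# Global Convergence and Complexity of a Modified PRP Conjugate Gradient Method on Tame Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Zheng and Zhang proved that their modified Polak–Ribière–Polyak (MPRP) method with Wolfe steps satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We study the same method, without restarts, on functions that are bounded below and have a uniformly continuous gradient near the level set, which may be unbounded. We prove that:

1. $\liminf\|g_k\|=0$ if the objective is tame (definable in an o-minimal structure) outside a bounded set. This contains the original theorem, and it also holds for PRP+ under sufficient descent.
2. If the objective is tame, MPRP obeys the worst-case bounds of steepest descent up to a constant. For a Lipschitz gradient it reaches $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations, and it has the usual rates under a Łojasiewicz inequality.
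3. This constant does not depend on the dimension. It depends on the objective only through the number $Z$ of sign changes of directional derivatives along lines.

Examples with suitable parameters show that neither tameness nor uniform continuity can be omitted, and that the order $\varepsilon^{-2}$ and the exponential dependence on $Z$ cannot be improved.

*Keywords:* conjugate gradient method; Wolfe line search; global convergence; iteration complexity; tame functions

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is continuous and has a gradient $g$ near the initial level set. A conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{1.2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The angle between $g_k$ and $g_{k+1}$ is $\theta_k\in[0,\pi]$. The Fletcher–Reeves and Polak–Ribière–Polyak coefficients are

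$$\beta_{k+1}^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_{k+1}^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},$$

and PRP+ uses $\max\{0,\beta^{PRP}_{k+1}\}$. The step $\alpha_k>0$ satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.3}$$

with $0<\delta<\sigma<1$. Sufficient descent means that, for some $c\in(0,1]$,

$$-g_k^Td_k\ge c\|g_k\|^2.\tag{1.4}$$

Zhang, Zheng and Zhang [1] introduced the coefficient

$$\beta_{k+1}^{MPRP}=\frac{\mu_1\|g_{k+1}\|^2\,(1-\cos\theta_k|\cos\theta_k|)}{\mu_2|g_{k+1}^Td_k|+\mu_3\|g_k\|^2},\qquad \mu_1,\mu_3>0,\quad \mu_2>2\mu_1.\tag{1.5}$$

This is their formula (1.11), read in the form required by their estimates (1.12), (2.1) and (3.5). Their Theorem 3.5 gives $\liminf\|g_k\|=0$ for a bounded level set and a Lipschitz gradient. Its proof follows Gilbert and Nocedal [2] and gives no rate.

Dai et al. [3] weakened (1.4) in the Gilbert–Nocedal theory. They also showed that boundedness of the level set cannot be dropped for PRP-type methods in general. Iteration bounds for nonconvex problems have been obtained by changing the method, through restart tests and other line searches [4–6]. Without restarts, Das Gupta et al. [7] obtained rates for strongly convex functions and exact line searches.

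In this paper the method is left unchanged and the boundedness assumption is replaced by tameness. This covers semialgebraic objectives and the usual regression and classification losses, whose level sets are often unbounded. On tame functions with Lipschitz gradient we obtain the order $\varepsilon^{-2}$ of steepest descent [8], with no logarithmic factor.

The difficult range is $2\mu_1\ge\mu_3$, since for $2\mu_1<\mu_3$ the recurrence (3.1) below controls the directions by itself. The difficult range includes $\mu_1=\mu_3$, the choice tested in [1], for which the method with exact steps reduces to linear conjugate gradients on strictly convex quadratics.

The idea of the proof is as follows. If a block of iterations gains little, its iterates lie close to one straight line. Along a line, the gradient of a tame function can turn only a bounded amount. Most coefficients in the block are therefore small, and the method moves back towards steepest descent.

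Section 2 states the algorithm and the assumptions. Section 3 proves convergence and the complexity bounds. Section 4 gives the examples.

## 2. Preliminaries and Algorithm

As in [1], we suppose that $g_k\ne0$ for every $k$. Put $\nu=\mu_1/\mu_3$ and

$$h_k=\beta_{k+1}/\beta_{k+1}^{FR}.$$

The convergence proofs use only the following properties of (1.5). The descent property is due to [1].

**Theorem 2.1** *For any step sizes, the MPRP method satisfies (1.4) with $c=1-2\mu_1/\mu_2$. With $B=\max\{1,2\nu\}$ it also satisfies*

$$0\le h_k\le B\,\|y_k\|/\|g_{k+1}\|\tag{2.1}$$

*and*

$$0\le h_k\le B\,\theta_k.\tag{2.2}$$

**Proof** Let $\psi=1-\cos\theta_k|\cos\theta_k|\in[0,2]$. Then $|\beta_{k+1}g_{k+1}^Td_k|\le(2\mu_1/\mu_2)\|g_{k+1}\|^2$, which gives (1.4). Also $0\le h_k\le\nu\psi$.

If $\theta_k\le\pi/2$, then $\psi\le\sin\theta_k\le\min\{\theta_k,\|y_k\|/\|g_{k+1}\|\}$. If $\theta_k>\pi/2$, this minimum is at least $1$, while $\psi\le2$. ∎

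PRP+ satisfies (2.1) with $B=1$. The Wei–Yao–Liu coefficient [9], for which $h_k=1-\cos\theta_k$, satisfies (2.2) with $B=1$. For these two methods (1.4) has to be imposed. We always take $B\ge1$.

**Algorithm 2.2** (the MPRP method of [1])

- **Step 1:** Choose $x_1$ and set $d_1=-g_1$, $k=1$.
- **Step 2:** Choose any $\alpha_k>0$ satisfying (1.3), and set $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 3:** Stop if $g_{k+1}=0$. Otherwise compute $d_{k+1}$ from (1.2) and (1.5).
- **Step 4:** Increase $k$ by one and return to Step 2.

Let $\Omega=\{x:f(x)\le f(x_1)\}$.

**Assumption 2.3**

(i) $f_{\inf}:=\inf f>-\infty$.

(ii) $f$ is continuously differentiable on an open set $\mathcal N\supset\Omega$, and there is a nondecreasing function $\lambda:(0,\infty)\to(0,\infty)$ such that

$$x\in\Omega,\ \ \|x'-x\|\le\lambda(\tau)\quad\Longrightarrow\quad x'\in\mathcal N,\ \ \|g(x')-g(x)\|\le\tau.\tag{2.3}$$

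If $g$ is $L$-Lipschitz on $\mathbb R^n$, we may take $\lambda(\tau)=\tau/L$. If $\Omega$ is bounded and $f$ is $C^1$ near it, then Assumption 2.3 holds with a bounded $\mathcal N$, by compactness. Under the assumption, the gradient is bounded on $\Omega$:

$$\|g(x)\|\le G:=1+(f_1-f_{\inf})/\lambda(1).\tag{2.4}$$

Indeed, a step of length $\lambda(1)$ along $-g(x)$ lowers $f$ by at least $\lambda(1)(\|g(x)\|-1)$.

We call $f$ *tame* on an open set if its restriction to that set is definable in an o-minimal structure over the real field. We use three facts from [10]:

- Derivatives of definable functions are definable.
- The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.
- One such structure contains all semialgebraic functions, $\exp$, $\log$, and all restrictions of analytic functions to compact boxes.

A function on a subset of $\mathbb R$ has $m$ *sign changes* if $m$ is the largest number for which it takes nonzero values of alternating sign at some $t_0<\dots<t_m$.

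**Definition 2.4** The number $Z\le\infty$ is the supremum, over $a,u,v\in\mathbb R^n$, of the number of sign changes of $t\mapsto v^Tg(a+tu)$ on $\{t:a+tu\in\mathcal N\}$.

**Lemma 2.5**

*(i) Let $f$ be $C^1$ and tame on an open set $U$. Then the number of sign changes of $t\mapsto v^Tg(a+tu)-\ell$ on $\{t:a+tu\in U\}$ is bounded uniformly in $a,u,v$ and $\ell\in\mathbb R$. In particular, $Z<\infty$ if $f$ is tame on $\mathcal N$.*

*(ii) If $p_0,\dots,p_M\in\mathcal N$ lie in this order on a line and have nonzero gradients, then*

$$\sum_{l=0}^{M-1}\angle\big(g(p_l),g(p_{l+1})\big)\le\pi Z.\tag{2.5}$$

**Proof** (i) The sets on which the function is positive form a definable family, so each has at most $m$ components for some fixed $m$. Two positive values separated by a negative one occur in different components. Hence there are at most $2m$ sign changes.

(ii) We use the classical averaging argument of integral geometry, as in [11]. Let $v$ be a standard Gaussian vector. The numbers $v^Tg(p_l)$ and $v^Tg(p_{l+1})$ have opposite signs with probability $\angle(g(p_l),g(p_{l+1}))/\pi$. For every $v$ this happens for at most $Z$ indices $l$. Taking expectations gives (2.5). ∎

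For a polynomial of degree $m\ge1$ we have $Z\le m-1$ in every dimension. The functions $f(x)=\sum_{i=1}^m\phi(a_i^Tx-b_i)$, with $\phi$ the logistic, sigmoid, Huber or Tukey loss or $\phi(t)=t^2/(1+t^2)$, are tame, bounded below, and have Lipschitz gradients. For the last choice, clearing denominators gives $Z\le4m-3$.

## 3. Convergence analysis

Throughout this section the iteration (1.2) satisfies (1.3), (1.4) and $\beta_k\ge0$, and Assumption 2.3 holds. All iterates then lie in $\Omega$. Put $u_k=d_k/\|d_k\|$ and, for $\varepsilon>0$,

$$P_k=P_k(\varepsilon)=\max\Big\{1,\ \frac{\varepsilon\|d_k\|}{\|g_k\|^2}\Big\}.$$

Estimate (3.2) below comes from the computation in [2, Lemma 4.1].

**Lemma 3.1** *If $\|g_k\|\ge\varepsilon$ and $\|g_{k+1}\|\ge\varepsilon$, then*

$$P_{k+1}\le1+h_kP_k,\tag{3.1}$$

$$\|u_{k+1}-u_k\|\le\frac{2}{cP_{k+1}},\tag{3.2}$$

$$f_k-f_{k+1}\ge\frac{\delta c\,\varepsilon\|s_k\|}{P_k},\qquad \|y_k\|\ge\frac{(1-\sigma)c\,\varepsilon}{P_k}.\tag{3.3}$$

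**Proof** Multiplying $\|d_{k+1}\|\le\|g_{k+1}\|+\beta_{k+1}\|d_k\|$ by $\varepsilon/\|g_{k+1}\|^2$ gives (3.1).

Let $r=\|g_{k+1}\|/\|d_{k+1}\|$. We have $u_{k+1}=-g_{k+1}/\|d_{k+1}\|+tu_k$ with $t\ge0$. Taking norms gives $|t-1|\le r$, so $\|u_{k+1}-u_k\|\le2r$. If $P_{k+1}=1$, then $r\le1/c$ by (1.4). Otherwise $r\le\|g_{k+1}\|^2/(\varepsilon\|d_{k+1}\|)=1/P_{k+1}$. This proves (3.2).

Finally, (1.3) and (1.4) give

$$f_k-f_{k+1}\ge\delta c\,\|s_k\|\,\frac{\|g_k\|^2}{\|d_k\|},\qquad y_k^Td_k\ge(1-\sigma)c\|g_k\|^2 .$$

Since $\|g_k\|^2/\|d_k\|\ge\varepsilon/P_k$, (3.3) follows. ∎

The next lemma describes a block of iterations with little decrease. No bound on the length of its steps is needed.

**Lemma 3.2** *Let $b\ge2$, $M\ge1$ and $0<\tau<(1-\sigma)c\varepsilon/4$. Suppose that $\|g_l\|\ge\varepsilon$ for $i\le l\le i+M$ and that $h_l\le b-1$ for $i\le l<i+M$. Then $P_{i+M}\le b^MP_i$. If in addition*

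$$f_i-f_{i+M}\le\frac{\delta c^2}{2b^M}\,\varepsilon\lambda(\tau),\tag{3.4}$$

*then the following hold.*

*(i) There are points $\bar x_i,\dots,\bar x_{i+M}\in\mathcal N$, in this order on a line, with $\|\bar x_{l+1}-\bar x_l\|=\|s_l\|$ and $\|g(\bar x_l)-g_l\|\le\tau$.*

*(ii) If at most $N$ indices $l\in[i,i+M)$ have $h_l>1/4$, then $P_{i+M}\le(2b)^N2^{-M}P_i$.*

**Proof** By (3.1), $P_{l+1}\le bP_l$ within the block. This gives the first claim. Together with (3.2) it gives, for $i\le l<i+M$,

$$\|u_l-u_i\|\le\sum_{j=i+1}^l\frac2{cP_j}\le\frac{2}{cP_l}\sum_{j=i+1}^l b^{\,l-j}\le\frac{2b^M}{cP_l}.$$

Define $\bar x_m=x_i+\big(\sum_{l=i}^{m-1}\|s_l\|\big)u_i$ for $i\le m\le i+M$. By (3.3) and (3.4),

$$\|x_m-\bar x_m\|\le\sum_{l=i}^{m-1}\|s_l\|\,\|u_l-u_i\|\le\frac{2b^M}{\delta c^2\varepsilon}\,(f_i-f_{i+M})\le\lambda(\tau).$$

Now (2.3) gives (i).

Suppose that $P_l\le4$ for some $l\in[i,i+M)$. Then $\|y_l\|>\tau$ by (3.3), so $\|s_l\|>\lambda(\tau)$ by (2.3). Hence $f_l-f_{l+1}>\delta c\,\varepsilon\lambda(\tau)/4$, which contradicts (3.4).

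Thus $P_l>4$ for all these $l$. By (3.1), $P_{l+1}\le P_l/2$ whenever $h_l\le1/4$. At the remaining indices $P_{l+1}\le bP_l$. Multiplying these inequalities gives (ii). ∎

We can now remove the boundedness assumption.

**Theorem 3.3** *Suppose that Assumption 2.3 holds and that, for some $R>0$, $f$ is tame on $\{x\in\mathcal N:\|x\|>R\}$. Then every method (1.2) satisfying (1.3), (1.4) and (2.1), and in particular Algorithm 2.2, has*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

If $\Omega$ is bounded, the set in the hypothesis can be taken to be empty. The theorem therefore contains Theorem 3.5 of [1].

**Proof** Otherwise there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Put

$$b=2+2BG/\varepsilon,\qquad \tau=(1-\sigma)c\,\varepsilon/(16B).$$

By (2.1) and (2.4), $h_k\le b-1$ for all $k$.

Consider a block satisfying (3.4), with the points $\bar x_l$ of Lemma 3.2. If $h_l>1/4$, then $\|y_l\|>4\tau$ by (2.1). Hence

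$$\|\bar x_{l+1}-\bar x_l\|>\lambda(4\tau),\qquad\|g(\bar x_{l+1})-g(\bar x_l)\|>2\tau .$$

We count such indices $l$ according to the position of $\bar x_l$ and $\bar x_{l+1}$ relative to the ball $\|x\|\le R$.

- Both points lie in the ball for at most $2R/\lambda(4\tau)$ of these indices.
- Exactly one point lies in the ball for at most two indices.
- Suppose that both points lie outside the ball. Some coordinate of $g$ changes by more than $2\tau/\sqrt n$ between them. It therefore strictly crosses a multiple of $\tau/\sqrt n$ lying in $[-G-\tau,G+\tau]$. There are finitely many coordinates and finitely many such levels. By Lemma 2.5(i), each level is crossed by each coordinate a uniformly bounded number of times.

So at most $N$ indices of the block have $h_l>1/4$, where $N$ depends neither on $i$ nor on $M$.

Fix $M$ with $2^{M-1}\ge(2b)^N$. Since $f_k$ converges, (3.4) holds for all large $i$. Lemma 3.2(ii) then gives $P_{i+M}\le P_i/2$ for all large $i$. This is impossible, because $P_k\ge1$. ∎

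The stronger property (2.2) allows $b$ and $M$ to be chosen independently of $\varepsilon$. For $Z<\infty$ define

$$b=1+\pi B,\qquad M=1+\lceil 8\pi BZ\log_2(2b)\rceil,\qquad T=M\lceil1+M\log_2b\rceil,$$

$$\kappa=\frac{(1-\sigma)c}{8\pi B},\qquad \eta=\frac{\delta c^2}{2b^M}.$$

These constants depend only on $Z$ and the parameters of the method. Let

$$\varepsilon_k=\min_{j\le k}\|g_j\|.$$

The following is our main theorem. Counting good iterations by means of a potential is an idea used by Byrd and Nocedal [12] for the BFGS method on convex functions.

**Theorem 3.4** *Suppose that Assumption 2.3 holds and that $Z<\infty$, as is the case when $f$ is tame on $\mathcal N$. Consider any method (1.2) satisfying (1.3), (1.4) and (2.2), in particular Algorithm 2.2. Then there are indices $1=k_0<k_1<k_2<\cdots$ such that, for every $m\ge1$,*

$$k_m\le1+Tm,\qquad f_{k_{m-1}}-f_{k_m}\ge\eta\,\varepsilon_{k_m}\lambda(\kappa\varepsilon_{k_m}).\tag{3.5}$$

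For $\lambda(\tau)=\tau/L$ the decrease in (3.5) is $\eta\kappa\,\varepsilon_{k_m}^2/L$. Up to a constant, this is what one steepest descent step guarantees at a point with gradient norm $\varepsilon_{k_m}$.

**Proof** Divide the iterations into blocks $[i,i+M]$ with $i=1,\,1+M,\,1+2M,\dots$. On such a block apply Lemma 3.2 with $\varepsilon=\varepsilon_{i+M}$ and $\tau=\kappa\varepsilon$. This is allowed because $h_l\le\pi B=b-1$ and $\kappa<(1-\sigma)c/4$. Call the block *productive* if (3.4) fails, that is, if

$$f_i-f_{i+M}>\eta\,\varepsilon\lambda(\kappa\varepsilon).$$

Suppose that the block is not productive. Then $\|g(\bar x_l)-g_l\|\le\kappa\|g_l\|$, so $g(\bar x_l)\ne0$ and

$$\angle\big(g(\bar x_l),g_l\big)\le\arcsin\kappa\le\frac{\pi\kappa}2\le\frac1{16B}.$$

If $h_l>1/4$, then $\theta_l>1/(4B)$ by (2.2). Hence

$$\angle\big(g(\bar x_l),g(\bar x_{l+1})\big)>\frac1{8B}.$$

By (2.5), this happens for at most $8\pi BZ$ indices. Lemma 3.2(ii) and the choice of $M$ give $P_{i+M}(\varepsilon)\le P_i(\varepsilon)/2$.

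Now put $V_k=P_k(\varepsilon_k)$. Then $V_1=1$ and $V_k\ge1$. On each block we have $P_i(\varepsilon)\le V_i$ and $P_{i+M}(\varepsilon)=V_{i+M}$. Therefore

$$V_{i+M}\le b^MV_i\ \text{ on a productive block},\qquad V_{i+M}\le V_i/2\ \text{ on any other block}.$$

If exactly $m'$ of the first $J$ blocks are productive, it follows that $1\le b^{Mm'}2^{-(J-m')}$. Thus

$$J\le m'(1+M\log_2b).$$

In particular, the first $m\lceil1+M\log_2b\rceil$ blocks, which end at the index $1+Tm$, include at least $m$ productive ones. Let $k_m$ be the last index of the $m$-th productive block. Since $f_k$ decreases, (3.5) follows. ∎

The construction of $k_1,\dots,k_m$ uses only $x_1,\dots,x_{1+Tm}$. The iteration bounds below therefore also hold for runs that end at a stationary point.

**Corollary 3.5** *Under the hypotheses of Theorem 3.4, if $\varepsilon_k>\varepsilon>0$, then*

$$k\le T\Big(1+\frac{f_1-f_{\inf}}{\eta\,\varepsilon\lambda(\kappa\varepsilon)}\Big).\tag{3.6}$$

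*If $g$ is $L$-Lipschitz on $\mathbb R^n$, this reads*

$$k\le T+\frac{T}{\eta\kappa}\cdot\frac{L(f_1-f_{\inf})}{\varepsilon^2},\tag{3.7}$$

*and moreover $\varepsilon_k=o(k^{-1/2})$. If $g$ is Hölder continuous on $\mathbb R^n$ with exponent $p\in(0,1]$, the bound is $O(\varepsilon^{-1-1/p})$.*

**Proof** Let $m=\lfloor(k-1)/T\rfloor$, so that $k_m\le k\le T(m+1)$. Summing (3.5) gives $m\,\eta\,\varepsilon\lambda(\kappa\varepsilon)\le f_1-f_{\inf}$, which proves (3.6).

The special cases correspond to $\lambda(\tau)=\tau/L$ and $\lambda(\tau)=(\tau/L)^{1/p}$. In the Lipschitz case the nonincreasing sequence $\varepsilon_{k_m}^2$ is summable. Hence $m\,\varepsilon_{k_m}^2\to0$, and so $k\varepsilon_k^2\to0$. ∎

**Corollary 3.6** *Assume the hypotheses of Theorem 3.4, with $\lambda(\tau)=\min\{\rho,\tau/L\}$ for some $\rho\in(0,\infty]$. Suppose that*

$$\|g_k\|\ge a\,(f_k-f_*)^\omega\quad\text{for all }k,\tag{3.8}$$

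*where $a>0$, $\omega\ge1/2$ and $f_*\le\inf_kf_k$.*

*(i) If $\omega=1/2$, then $f_k-f_*$ and $\varepsilon_k$ converge R-linearly to zero.*

*(ii) If $\omega>1/2$, then $f_k-f_*=O(k^{-1/(2\omega-1)})$ and $\varepsilon_k=O(k^{-\omega/(2\omega-1)})$.*

*In particular, if $\Omega$ is bounded and $f$ is real analytic near $\Omega$, then Algorithm 2.2 has $\varepsilon_k=o(1/k)$.*

**Proof** Put $E_m=f_{k_m}-f_*>0$ and $A=\eta\min\{\rho/\|g_1\|,\kappa/L\}$. Since $f_k$ decreases, (3.8) gives $\varepsilon_k\ge a(f_k-f_*)^\omega$. By (3.5),

$$E_{m-1}-E_m\ge A\,\varepsilon_{k_m}^2\ge Aa^2E_m^{2\omega}.$$

This recursion is standard; see [13]. For $\omega=1/2$ it gives $E_m\le E_{m-1}/(1+Aa^2)$.

For $r=2\omega-1>0$, consider the difference $E_m^{-r}-E_{m-1}^{-r}$. If $E_m\le E_{m-1}/2$, it is at least $(2^r-1)E_0^{-r}$. Otherwise it is at least

$$rE_{m-1}^{-2\omega}(E_{m-1}-E_m)\ge rAa^24^{-\omega}.$$

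Hence $E_m=O(m^{-1/r})$. In both cases $A\,m\,\varepsilon_{k_{2m}}^2\le E_m$. Assertions (i) and (ii) now follow from $k_m\le1+Tm$.

In the analytic case, let $\mathcal N\supset\Omega$ be a finite union of open balls whose closures lie in the domain of analyticity. Then $f$ is tame on $\mathcal N$, and $\lambda$ can be taken of the required form. Let $f_*=\lim f_k$.

The Łojasiewicz inequality [14] states that $\|g(x)\|\ge a|f(x)-f(x^*)|^\omega$ near each point $x^*$, for some $a>0$ and $\omega<1$. Cover the compact set $\{f=f_*\}$ by finitely many such neighbourhoods. This gives (3.8) for large $k$ with one $\omega\in[1/2,1)$, and decreasing $a$ gives it for all $k$. Finally, $\omega/(2\omega-1)>1$ for $1/2<\omega<1$. ∎

These results concern function values and the smallest gradient found. We do not claim that the iterates converge. For PRP+ we claim only Theorem 3.3.

## 4. Examples

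Numerical tests of Algorithm 2.2 are reported in [1]. Here we use exact examples to test the hypotheses and the bounds of Section 3.

Examples 4.1 and 4.4 share a construction. Choose unit vectors $g_k$ with $g_{k+1}\perp d_k$, and put $q_k=\|d_k\|$. Then

$$g_k^Td_k=-1,\qquad\beta_{k+1}=\nu(1-\cos\theta_k|\cos\theta_k|),\qquad q_{k+1}^2=1+\beta_{k+1}^2q_k^2 .$$

Choose step lengths such that the points $x_k$ are at least $2\varrho>0$ apart and the sums $f_k=\sum_{j\ge k}\|s_j\|/q_j$ are finite. Define

$$f(x)=\sum_k\Big(1-\frac{\|x-x_k\|^2}{\varrho^2}\Big)_+^2\big(f_k+g_k^T(x-x_k)\big).\tag{4.1}$$

Then $f(x_k)=f_k$, $g(x_k)=g_k$, and (1.3) holds for all $\delta<\sigma$. Also $f\ge-\varrho$, and $g$ is Lipschitz with a constant depending only on $f_1$ and $\varrho$. On each ball of radius $\varrho$ about an $x_k$, the function is a polynomial of degree five. Hence $Z\le5m$ if no line meets more than $m$ of these balls.

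**Example 4.1 (tameness cannot be omitted).** This is the analogue for MPRP of the phenomenon found in [3]. Let $n=2$ and $2\mu_1>\mu_3$. Take unit steps, and choose the sign of $g_{k+1}$ so that $g_{k+1}^Tg_k\le0$. Then $\cos\theta_k=-(1-q_k^{-2})^{1/2}$ and

$$q_{k+1}^2-1=4\nu^2(q_k^2-1)+\nu^2q_k^{-2}.$$

Since $4\nu^2>1$, the sequence $q_k$ increases and grows geometrically. So $f_1<\infty$.

The direction turns from $u_k$ to $u_{k+1}$ through the angle $\arcsin(1/q_{k+1})$, alternately to the left and to the right. All $u_k$ therefore lie within the angle $\arcsin(1/q_2)<\pi/2$ of $u_1$, and the points $x_k$ are uniformly separated. The function (4.1) is bounded below and has a Lipschitz gradient, yet $\|g_k\|=1$ for all $k$.

**Example 4.2 (uniform continuity cannot be omitted).** Let $(\mu_1,\mu_2,\mu_3)=(6,15,1)$ and $\delta\le1/20$. With $w=1/(1+\xi^2)$, define

$$f(\xi,\zeta)=\min\{\xi,0\}^2+\begin{cases}|\zeta|,&|\zeta|\ge w,\\ (\zeta^2+w^2)/(2w),&|\zeta|<w.\end{cases}$$

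This function is nonnegative, semialgebraic and $C^1$. From $x_1=(-\tfrac12,2)$, the Wolfe step $\alpha_1=3$ gives $x_2=(\tfrac52,-1)$, $g_2=(0,-1)$ and $d_2=(\tfrac9{17},\tfrac8{17})$.

For $k\ge2$ choose the step so that $\zeta_{k+1}=-0.9\,\zeta_k$. As long as $\xi_k>0$ and $|\zeta_k|\ge w(\xi_k)$, we have $g_k=(0,(-1)^{k+1})$ and $d_k=(D_k,(-1)^kF_k)$, where

$$\beta_{k+1}=\frac{12}{15F_k+1},\qquad D_{k+1}=\beta_{k+1}D_k,\qquad F_{k+1}=1-\beta_{k+1}F_k .$$

The interval $[\tfrac14,\tfrac12]$ is invariant for $F_k$, so $\beta_{k+1}>1.4$. Hence

$$\xi_{k+1}-\xi_k=1.9\,|\zeta_k|\,D_k/F_k\ge2\,(1.26)^{k-2}.$$

By induction $\xi_k\ge2\,(1.26)^{k-2}$, and so $|\zeta_k|\ge w(\xi_k)$ always holds. The Wolfe conditions are satisfied because $0.1\ge1.9\,\delta$ and $g_{k+1}^Td_k>0$. Thus $\|g_k\|=1$ for all $k\ge2$.

**Example 4.3 (the order $\varepsilon^{-2}$ is attained).** Let the $\mu_i$ be arbitrary. Choose $Y\in(0,1]$ with $8\nu Y^2\le1$, and let $\delta\le1/2$ and $\sigma\ge(4-Y^2)/(4+Y^2)$. Put $f(\xi,\zeta)=H(\xi)+\zeta^2/2$, where $H(\xi)=\xi^2/2$ for $|\xi|\le1$ and $H(\xi)=|\xi|-\tfrac12$ otherwise. Then $L=1$ and $Z\le3$.

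Start at $(-K,Y)$ with $K>1$, and choose each step so that $\zeta_{k+1}=-\zeta_k$. While $\xi_k\le-1$ we have $g_k=(-1,\zeta_k)$ and $d_k=(D_k,-\zeta_kF_k)$, where

$$\beta_{k+1}\le4\nu Y^2\le\tfrac12,\qquad D_{k+1}=1+\beta_{k+1}D_k\in[1,2],\qquad F_{k+1}=1-\beta_{k+1}F_k\in[\tfrac12,1].$$

The Wolfe conditions reduce to $D_k\ge\delta(D_k+Y^2F_k)$ and $D_k-Y^2F_k\le\sigma(D_k+Y^2F_k)$, and both hold.

Each step advances $\xi$ by $2D_k/F_k\le8$. So at least the first $(K-1)/8$ iterates have $\|g_k\|>1$, while $f_1-f_{\inf}\le K$. Replacing $f(x)$ by $\varepsilon^2f(x/\varepsilon)$ shows that the order of (3.7) is attained.

**Example 4.4 (the constant must be exponential in $Z$).** The constant in (3.7) is $2^{O(Z)}$. We show that this cannot be improved when $\mu_1=2\mu_3$. Let $Q$ be a large integer, and let $e_1,e_2,\dots$ be an orthonormal basis of a space of sufficiently large dimension. Put $g_1=e_1$, and call $k$ a *peak* if $q_k\ge Q^3$.

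If $k$ is not a peak, take $\|s_k\|=1$ and $g_{k+1}=e_{k+1}$. Then $q_{k+1}^2=1+4q_k^2$.

If $k$ is a peak, then $g_k=e_k$. Take $\|s_k\|=Q^2$ and

$$g_{k+1}=t\,\frac{e_k+q_k^{-2}d_k}{(1-q_k^{-2})^{1/2}}+(1-t^2)^{1/2}e_{k+1}.$$

This is a unit vector orthogonal to $d_k$. As $t$ runs through $[0,1]$, $\beta_{k+1}$ runs through $[2q_k^{-2},2]$. Choose $t$ so that $q_{k+1}=Q$.

End the construction at the $Q$-th peak. Cutting the sequence after each peak gives $Q$ groups, each with at most $3\log_2Q+2$ points. Moreover,

$$\sum_k1/q_k\le4,\qquad f_1\le5.$$

If $i\le k$ and $i$ is not a peak, then $e_i^Tu_{k+1}=\pi_k\,e_i^Tu_k$ with a factor $\pi_k$ independent of $i$. This factor equals $(1-q_{k+1}^{-2})^{1/2}$ when $k$ is not a peak, and it is at least $(1-Q^{-2})^{1/2}-2Q^{-4}$ when $k$ is a peak. In both cases

$$\pi_k\ge1-1/q_{k+1}\ge\exp(-2/q_{k+1}).$$

Hence $-e_1^Tu_k\ge\varrho_0:=\exp(-8)$ for all $k$, and (4.1) applies with $\varrho=\varrho_0/2$.

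We claim that no line meets the balls of three different groups. Given three groups, let $i$ be the second index of the middle one, so that $2Q\le q_i\le3Q$. Project the polygon $x_1x_2\cdots$ onto the plane spanned by $e_1$ and $e_i$. The projection consists of two straight pieces meeting at the image of $x_i$. Their slopes are $0$ and some $p\in[1/(3Q),1]$.

The points of the two outer groups lie on opposite sides of this corner, and their first coordinates differ from that of $x_i$ by at least $\varrho_0Q^2$. A segment joining two such points therefore stays at distance at least

$$\frac{p\,\varrho_0Q^2}{2\sqrt2}\ge\frac{\varrho_0Q}9$$

from $x_i$. If a line met balls of all three groups, some such segment would pass within $3\log_2Q+3$ of $x_i$. This is impossible for large $Q$, which proves the claim.

Thus $Z=O(\log Q)$, while $L$ and $f_1-f_{\inf}$ are bounded by absolute constants. Nevertheless $\|g_k\|=1$ for at least the first $Q$ iterates. Any dimension-free bound of the form (3.7) must therefore have a constant that grows exponentially with $Z$.
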